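\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\erep}{\epsilon_{\mathrm{rep}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Many patches make the replica learning curve exact\\ for local and convolutional kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Favero, Cagnetta and Wyart predicted that ridgeless regression with a local or convolutional kernel of filter size $s$ learns a local teacher of smoothness $\alpha_t$ with test error of order $P^{-\alpha_t/s}$, where $P$ is the number of examples. Their theorem concerns a spectral tail sum, which they link to the test error by the replica method. We prove the link. For kernels on the torus with $m\ge m_0$ patches, the expected test error equals the replica formula up to a factor $1+O(m^{-c})$. This holds uniformly over all $P\ge m$, all ridges including zero, and all square-integrable local targets, with no universality assumption. The predicted exponent follows, with matching upper and lower bounds whose constants do not depend on the input dimension. We also obtain the prefactor of the learning curve, its saturation for very smooth teachers, and the height of the plateau reached by a student whose filters are too small.
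\end{abstract}

\section{Introduction}

Learning a generic function of $d$ variables takes a number of examples that is exponential in $d$. A standard explanation of why convolutional networks do better is that the task and the network are both built from functions of a few neighbouring coordinates. Favero, Cagnetta and Wyart~\cite{FCW} made this explanation quantitative in a teacher-student model for kernel regression. The target is a sum of random functions of $t$ consecutive coordinates, with smoothness exponent $\alpha_t$. The student kernel is a sum of kernels on patches of $s\ge t$ coordinates, with smoothness exponent $\alpha_s$. Their main theorem concerns the variance $\mathcal B(P)$ of the target outside the first $P$ eigenmodes of the student, and states that
\begin{equation}\label{eq:FCW}
\mathcal B(P)\asymp P^{-\alpha_t/s}.
\end{equation}

Eq.~\eqref{eq:FCW} involves no training set. To read it as a learning curve one needs the test error to be comparable to $\mathcal B(P)$, and \cite{FCW} takes this from a replica calculation which treats the eigenfunctions as Gaussian variables. That step is delicate. The eigenfunctions are plane waves, the target generally lies outside the student's reproducing kernel Hilbert space (RKHS), and without a ridge the replica prediction can give the wrong exponent in other models~\cite{TSW}. Here we show that locality itself supplies the averaging that the calculation needs.

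\subsection{Our contributions}

We work in the setting of~\cite{FCW}, with a number $m$ of student patches larger than a constant.
\begin{itemize}
\item[$\circ$] We prove that the replica formula gives the expected test error up to a factor $1+O(m^{-c})$ (Theorem~\ref{th:main}). The bound does not deteriorate as $P\to\infty$ at fixed $d$ or as the ridge vanishes. It holds for every $\alpha_s>0$ and for each individual local target.
\item[$\circ$] We deduce that \eqref{eq:FCW} holds for the ridgeless test error itself whenever $\alpha_t<2(s+\alpha_s)$, with no logarithmic loss and with the correct dependence on $d$. At $\alpha_t=2(s+\alpha_s)$ the prediction of~\cite{FCW} needs a logarithmic correction, and above this value the exponent saturates.
\item[$\circ$] We compute the asymptotic ratio of the test error to $\mathcal B(P)$, up to a factor $1+O(m^{-c})$. To the same accuracy, a student that cannot represent the target has a limiting error equal to $1+\alpha_s/s$ times its approximation error.
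\item[$\circ$] We remove the Gaussian hypothesis and the restriction on the decay of the ridge from the result of~\cite{FCW} on ridge regression.
\end{itemize}

\subsection{Related work}

The replica formula is derived in~\cite{BCP,CBP}, and its consequences for power-law spectra are worked out in~\cite{CLKZ}. For isotropic kernels and inputs on a lattice, the resulting exponent is proved in~\cite{SGW}. For random inputs, Li, Zhang and Lin~\cite{LZL} find the order of the noiseless error when the ridge decays polynomially more slowly than the $P$-th eigenvalue. For smaller ridges they give an upper bound, which loses an arbitrarily small power of $P$ and needs the target to be in the RKHS. In our setting that means $\alpha_t>s+\alpha_s$, which excludes the basic case $\alpha_t=\alpha_s$. Further bounds on the bias of interpolation are given in~\cite{BS,CLKB}.

The closest results with sharp constants are the deterministic equivalents of Cheng and Montanari~\cite{CM} and of Misiakiewicz and Saeed~\cite{MS}. They rely on concentration of quadratic forms in the features, as do the recent local laws~\cite{FMPW,MaM}. For our kernels the quality of this concentration is set by $m$ and does not improve with $P$. Error bounds that carry powers of $\log P$ or of the inverse ridge, as those of~\cite{MS} do, therefore do not reach the limit $P\to\infty$ at fixed $d$ in which \eqref{eq:FCW} is stated. Misiakiewicz and Mei~\cite{MM} compute the error of convolutional kernels in another regime, with binary inputs and a diverging filter size. For features made of independent blocks, Bryson, Vershynin and Zhao~\cite{BVZ} prove the Marchenko--Pastur law, and Lahiry and Sur~\cite{LS} prove universality of regularised linear regression with proportionally many features and examples.

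Several ingredients of our proof are borrowed. The leave-one-out scheme is classical in random matrix theory~\cite{BZ}, and our variance bound for quadratic forms follows the pattern of~\cite{BVZ}. We also use distances to subspaces as in~\cite{RV}, the Fej\'er kernel argument of~\cite{Mon}, and the multilevel Monte Carlo idea of~\cite{Kri}. That the largest holes of a random sample need not govern the error was shown for Sobolev approximation in~\cite{KS}. The main new step is Lemma~\ref{lem:holes}, a resampling argument which shows that the error of the interpolant does not concentrate in those holes.

\section{Setup}

\paragraph{Kernel regression}
The inputs $\x^1,\dots,\x^P$ are independent and uniform on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Given a kernel $K$ with Gram matrix $\mathbb K$, a ridge $\lambda\ge0$ and a target $f^*$, the predictor and its test error are
\begin{equation}\label{eq:krr}
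f=\sum_{\mu}\xi_\mu K(\x^\mu,\cdot),\qquad \xi=(\mathbb K+P\lambda)^{-1}\big(f^*(\x^\mu)\big)_\mu,\qquad \epsilon(\lambda,P)=\E\|f-f^*\|^2 .
\end{equation}
The norm is that of $L^2(\mathbb T^d)$. The expectation is over the inputs, and also over the target when it is random. We write $\epsilon(P)=\epsilon(0,P)$.

\paragraph{The replica prediction}
Let $\Sigma$ be the integral operator of $K$ on $L^2(\mathbb T^d)$. Define $\kappa>0$, $A$ and $\gamma$ by
\begin{equation}\label{eq:kappa}
A=\Sigma(\Sigma+\kappa)^{-1},\qquad \frac\lambda\kappa+\frac{\tr A}{P}=1,\qquad \gamma=\frac{\tr A^2}{P}.
\end{equation}
When $\Sigma$ has infinite rank, the middle expression decreases from $\infty$ to $0$ with $\kappa$, so the solution is unique. The formula of~\cite{BCP,CBP} is
\begin{equation}\label{eq:replica}
\erep(\lambda,P)=\frac{\|(1-A)f^*\|^2}{1-\gamma}.
\end{equation}

\section{Local and convolutional kernels on the torus}

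Coordinates are indexed cyclically, and $\x_i=(x_i,\dots,x_{i+s-1})$ is the $i$-th patch. The set of patch indices is either $\mathcal P=\{1,\dots,d\}$ (overlapping patches) or, when $s$ divides $d$, $\mathcal P=\{1,1+s,\dots,d-s+1\}$ (nonoverlapping patches). We put $m=|\mathcal P|$. The constituent kernel is $\mathcal C(y)=\sum_{k\in\mathbb Z^s}\lambda_k\cos(2\pi k\cdot y)$, where $\lambda_k=\lambda_{-k}$ and
\begin{equation}\label{eq:decay}
C_0^{-1}\le (1+|k|)^{s+\alpha_s}\lambda_k\le C_0,\qquad \alpha_s>0 .
\end{equation}
This is the decay that~\cite{FCW} associates with a singularity $|y|^{\alpha_s}$ at the origin.

\begin{definition}[Student kernels~\cite{FCW}]
The convolutional and local kernels are
\[
K^{CN}(\x,\x')=\frac1{m^2}\sum_{i,j\in\mathcal P}\mathcal C(\x_i-\x'_j),\qquad K^{LC}(\x,\x')=\frac1m\sum_{i\in\mathcal P}\mathcal C(\x_i-\x'_i).
\]
We set $a=1+\alpha_s/s$. The effective sample size is $N=P$ for $K^{CN}$ and $N=P/m$ for $K^{LC}$.
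\end{definition}

\begin{definition}[Local functions]
A function on $\mathbb T^d$ is $w$-local if it is a sum of square-integrable functions, each depending on a window of $w$ cyclically consecutive coordinates.
\end{definition}

\subsection{Mercer's decomposition}

Let $\phi_k(y)=\cos(2\pi k\cdot y)+\sin(2\pi k\cdot y)$. These functions are orthonormal and satisfy $\phi_k^2+\phi_{-k}^2=2$. Let $\mathcal K=\mathbb Z^s\setminus\{0\}$ for nonoverlapping patches, and $\mathcal K=\{k\in\mathbb Z^s:k_1\ne0\}$ for overlapping ones. The next lemma is a real form of the decompositions in~\cite{FCW}.

\begin{lemma}[Spectra]\label{lem:mercer}
Let $d\ge2s$. The constant function has eigenvalue $\Lambda_0=\lambda_0$. The other orthonormal eigenfunctions with nonzero eigenvalue are $\phi_k(\x_i)$, $(k,i)\in\mathcal K\times\mathcal P$, for $K^{LC}$, and $m^{-1/2}\sum_{i\in\mathcal P}\phi_k(\x_i)$, $k\in\mathcal K$, for $K^{CN}$. Their eigenvalues satisfy $\Lambda_k=\Lambda_{-k}\asymp m^{-1}|k|^{-s-\alpha_s}$.
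\end{lemma}

\begin{proof}
Insert $\mathcal C(y-y')=\sum_k\lambda_k\phi_k(y)\phi_k(y')$ in the definitions. Without overlaps this gives $\Lambda_k=\lambda_k/m$. With overlaps, moving leading zeros of a wavevector to its end only relabels the patches. Then $m\Lambda_k$ is the sum of $\lambda_{k'}$ over the at most $s$ wavevectors $k'$ that reduce to $k$ in this way. Distinct pairs $(k,i)$ give distinct $d$-dimensional wavevectors, which proves orthonormality.
\end{proof}

\section{Exact learning curves for ridgeless regression}

Our main result covers both architectures and both arrangements of patches.

\begin{theorem}\label{th:main}
Fix integers $w\ge s\ge1$ and numbers $\alpha_s>0$, $C_0\ge1$. There are $m_0,C,c>0$, depending only on these, with the following property. Let the student be a convolutional or local kernel with $m\ge m_0$ patches and a constituent satisfying \eqref{eq:decay}. Then $\mathbb K$ is almost surely invertible and, for every $P\ge m$, every $\lambda\ge0$ and every $w$-local target $f^*$,
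\[
\big|\epsilon(\lambda,P)-\erep(\lambda,P)\big|\le C m^{-c}\,\erep(\lambda,P).
\]
\end{theorem}

Now let $f^*$ be a centred Gaussian field whose covariance is a convolutional or local kernel with filter size $t$ and $m_T$ patches. Let its constituent satisfy \eqref{eq:decay} with $(t,\alpha_t)$ in place of $(s,\alpha_s)$. As in~\cite{FCW}, we take the Fourier coefficients of both constituents to depend on $|k|$ only. The nonconstant part of $f^*$ has variance of order $V_T$, where $V_T=1/m_T$ for a convolutional teacher and $V_T=1$ for a local one.

We call teacher and student \emph{compatible} in the cases covered by~\cite{FCW}. This means that the student is local whenever the teacher is, and that either both have overlapping patches and $t\le s$, or both have nonoverlapping patches and $t$ divides $s$. We say that the spectra are \emph{regular} if $|k|^{s+\alpha_s}\lambda_k$ converges as $|k|\to\infty$, and likewise for the teacher. Put $b=\alpha_t/(s+\alpha_s)$. In the corollaries, $m_0$ and all constants depend only on $s,t,\alpha_s,\alpha_t,C_0$.

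\begin{corollary}\label{cor:ridgeless}
Let $m\ge m_0$.
\begin{itemize}
\item[$i)$] If teacher and student are compatible then, for all $P\ge m$,
\[
\epsilon(P)\asymp V_T\times\begin{cases}N^{-\alpha_t/s},& \alpha_t<2(s+\alpha_s),\\ N^{-\alpha_t/s}\log(2N),&\alpha_t=2(s+\alpha_s),\\ N^{-2(s+\alpha_s)/s},&\alpha_t>2(s+\alpha_s).\end{cases}
\]
\item[$ii)$] If moreover the spectra are regular and $b<2$, then
\[
\limsup_{P\to\infty}\left|\frac{\epsilon(P)}{\Upsilon\,\mathcal B(P)}-1\right|\le Cm^{-c},\qquad \Upsilon=a\left(\frac{\pi/a}{\sin(\pi/a)}\right)^{\alpha_t/s}\Gamma(1+b)\,\Gamma(2-b).
\]
\item[$iii)$] Suppose that the spectra are regular and that the projection $f_\perp$ of the target on the null space of $\Sigma$ is nonzero, as happens when $t>s$. Then
\[
\limsup_{P\to\infty}\left|\frac{\epsilon(P)}{(1+\alpha_s/s)\,\E\|f_\perp\|^2}-1\right|\le Cm^{-c}.
\]
\end{itemize}
\end{corollary}

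Part $i)$ proves both predictions of~\cite{FCW}. The exponent depends on $s$ and not on $t$ or $d$, and giving up weight sharing costs a factor $m$ in the number of examples. Since the constants are uniform in $d$, no curse of dimensionality is hidden in the prefactor. Part $ii)$ says how far $\mathcal B(P)$ is from the test error. For example, $\Upsilon=\pi^2/4$ when $s=t=\alpha_s=\alpha_t=1$.

Theorem~\ref{th:main} is proved in Appendices~\ref{app:notation}--\ref{app:main}, and the corollaries in Appendix~\ref{app:cor}. We sketch the argument here. View the predictor as a Gaussian-process posterior mean, with residual $r=f^*-f$ and posterior variance $\sigma^2(\x)$. Leaving out one example gives two exact identities for $r$. They reduce to \eqref{eq:replica} if $\sigma^2(\x)$, and one other quadratic form in the features of $\x$, can be replaced by constants. For a typical $\x$ this is justified by averaging over the $m$ patches.

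However, the replacement has to be valid under the weight $r(\x)^2$, and two kinds of rare points could dominate this weight. The first are points where $\sigma^2$ is very small, near which interpolation is unstable. Many patches must conspire to produce such a point, so negative moments of $\sigma^2$ are bounded (Lemma~\ref{lem:negative}). The second are points with a single patch in a hole of the sample. At fixed $m$, holes of arbitrarily large relative size appear as $P\to\infty$. We delete the $v$ examples nearest to a given patch and draw them again. This changes the local error by a factor polynomial in $v$, whereas a hole at that scale has conditional probability $O(e^{-c\sqrt v})$. Summing over scales shows that the holes carry a negligible part of the error (Lemma~\ref{lem:holes}).

\section{Learning curves with decreasing ridge}

The same theorem describes the whole crossover between regularised and ridgeless regression.

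\begin{corollary}\label{cor:ridge}
Let teacher and student be compatible, $P\ge m\ge m_0$ and $0\le\lambda\le1/m$. Put $\chi=m\lambda+N^{-a}$. Then $\epsilon(\lambda,P)\asymp V_T\chi^{\min(b,2)}$ if $b\ne2$, and $\epsilon(\lambda,P)\asymp V_T\chi^2\log(4/\chi)$ if $b=2$.
\end{corollary}

For $\lambda\asymp P^{-\nu}$ with any $\nu>0$, and $b<2$, the error therefore decays as $P^{-\beta}$ with
\[
\beta=\min\left\{\nu\,\frac{\alpha_t}{s+\alpha_s},\ \frac{\alpha_t}{s}\right\}.
\]
The first branch was obtained in~\cite{FCW} for $\nu<1/2$ under a Gaussian hypothesis on the eigenfunctions. For $\nu<a$ it agrees with the rate in probability of~\cite{LZL}.

\section{Conclusions and future work}

For kernels made of many small patches, the replica formula is accurate at every sample size $P\ge m$, with or without a ridge. In high dimension, the learning curves predicted in~\cite{FCW} are thus those of the actual estimator.

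The theorem requires $m\ge m_0$, and we have not optimised $m_0$ or $c$. It therefore makes no claim about the small dimensions used in the experiments of~\cite{FCW}. The true size of the correction in $m$ remains open. So do the extensions to correlated coordinates and to deep convolutional kernels.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Normalisation and notation}\label{app:notation}

We write $\alpha=\alpha_s$, and ``local'' means $w$-local. Constants $c,C$ depend only on $s,w,\alpha,C_0$ and on their subscripts. The symbol $\mathsf L$ stands for a factor $(\log P)^C$. We assume $P\ge m\ge m_0$ and enlarge $m_0$ finitely many times. The average over a uniform test point is $\E_{\x}$.

\paragraph{Scales}
Put $A_u=\Sigma(\Sigma+u)^{-1}$, $D_u=uA_u$ and $\kappa_*=m^{-1}N^{-a}$. Each $k\in\mathcal K$ labels $P/N$ eigenfunctions. Counting lattice points gives
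\begin{equation}\label{eq:count}
\tr A_u\le\min(1,\Lambda_0/u)+CP(\kappa_*/u)^{1/a}\quad(u>0),\qquad \tr A_u\ge cP(\kappa_*/u)^{1/a}\quad(u\le\kappa_*).
\end{equation}
By \eqref{eq:kappa}, $\kappa\ge\max(\lambda,c\kappa_*)$. If $\kappa/\kappa_*$ exceeds a large constant, then $\tr A\le P/2$ and so $\kappa\le2\lambda$. This gives the first of the relations
\begin{equation}\label{eq:stable}
\kappa\asymp\lambda+\kappa_*,\qquad 1-\gamma=\frac\lambda\kappa+\frac{\tr A(1-A)}P\ge c .
\end{equation}
For the second, note that $\lambda/\kappa\ge c$ if $\lambda\ge\kappa_*$. Otherwise $\kappa\asymp\kappa_*$, and at least $cP$ eigenvalues are of order $\kappa$.

Dividing the kernel and the ridge by $P\kappa$ changes neither $\epsilon$ nor $\erep$. We use this normalisation until the end of Appendix~\ref{app:main}. Let $\delta$ be the original ratio $\kappa_*/\kappa$. Set $\zeta=P\lambda$, $D=D_{1/P}$ and $R=N^{1/s}$. Then $\kappa=1/P$ and
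\begin{equation}\label{eq:norm}
\zeta+\tr D=1,\qquad \Lambda_k\asymp\frac\delta P\Big(\frac R{|k|}\Big)^{s+\alpha},\qquad \delta\le C,\qquad \zeta+\delta\ge c,\qquad \tr\Sigma\asymp\Lambda_0\le CP^a .
\end{equation}
Let $\theta=a/(a+1)$. From \eqref{eq:count}, $\min(u,\Lambda_0)\le u^\theta\Lambda_0^{1-\theta}$ and $1-A\succeq P^{-C}$ we get
\begin{equation}\label{eq:growth}
\tr D_u\le C(Pu)^\theta\quad(u\ge1/P),\qquad \|f^*\|^2\le P^C\erep .
\end{equation}

\paragraph{Features}
We identify functions in the closed span of the eigenfunctions of Lemma~\ref{lem:mercer} with their coefficient sequences. The sequence of eigenfunctions evaluated at $\x$ is
\[
z(\x)=\ell_0+\sum_{i\in\mathcal P}\ell_i(\x_i).
\]
Here $\ell_0$ is the unit vector of the constant mode. The sequence $\ell_i(y)$ has entries $\phi_k(y)$ at the modes $(k,i)$ for $K^{LC}$, and $m^{-1/2}\phi_k(y)$ at the modes $k$ for $K^{CN}$. In both cases its nonzero entries are $(P/(Nm))^{1/2}\phi_k(y)$. The $\ell_i(\x_i)$ are centred and mutually uncorrelated. For $f\in L^2$, the series $\langle\ell_i(y),f\rangle$ converges in $L^2(dy)$ and
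\begin{equation}\label{eq:bessel}
\langle\ell_0,f\rangle^2+\sum_i\int\langle\ell_i(y),f\rangle^2dy\le\|f\|^2 .
\end{equation}

The sequences $z$ and $\ell_i$ become square-summable after multiplication by $\Sigma^{1/2}$. So if $Q\succeq0$ is bounded by a multiple of $\Sigma$, the quantities $Q\ell$, $Q[\ell,\ell']=\langle Q^{1/2}\ell,Q^{1/2}\ell'\rangle$ and $Q[\ell]=Q[\ell,\ell]$ are defined for them. Put
\[
\|Q\|_\circ=Q[\ell_0]+m\sup_{i,y}Q[\ell_i(y)].
\]
We have $\E_{\x}Q[z]=\tr Q$. If $Q$ is diagonal, with entries given by an even function of $k$, then $\|Q\|_\circ=\tr Q$. In particular $D[\ell_i(y)]\le1/m$. We also note that $(1-A_u)^2\Sigma\preceq D_u$.

\paragraph{Posterior covariance}
Let $X$ be a finite set of points and $z_\mu=z(\x^\mu)$. Define
\[
M_X[\ell]=\min_{\varpi}\Big\{\Sigma\Big[\ell-\sum_{\mu\in X}\varpi_\mu z_\mu\Big]+\zeta|\varpi|^2\Big\}.
\]
This is the posterior covariance of a Gaussian process with prior $\Sigma$, observed on $X$ with noise variance $\zeta$. We keep $\zeta$ fixed when $|X|$ varies. Put
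\[
\sigma_X^2(\x)=\zeta+M_X[z(\x)],\qquad \omega_X=\sigma_X^{-2},\qquad \tau_X(i,y)=M_X[\ell_i(y)].
\]
Let $\xi$ be the coefficients in \eqref{eq:krr} for the training set $X$, and let $r_X$ be $f^*$ minus the predictor. The function $r_X$ is local. Write $\omega_\mu=\omega_{X\setminus\mu}(\x^\mu)$ and $h_\mu=\omega_\mu M_{X\setminus\mu}z_\mu$. For a partition $X=Y\sqcup Z$, block inversion of $\mathbb K+\zeta$ gives the standard identities
\begin{gather}
M_X[\ell]=\min_\varpi\Big\{M_Y\Big[\ell-\sum_{\mu\in Z}\varpi_\mu z_\mu\Big]+\zeta|\varpi|^2\Big\},\label{eq:seq}\\
M_{X\setminus\mu}-M_X=\omega_\mu^{-1}h_\mu h_\mu^\top,\qquad \Sigma-M_X=\sum_{\mu\in X}h_\mu(\Sigma z_\mu)^\top,\label{eq:rankone}\\
\xi_\mu=\omega_\mu r_{X\setminus\mu}(\x^\mu),\qquad r_Y-r_X=\sum_{\mu\in Z}\xi_\mu M_Yz_\mu=\sum_{\mu\in Z}r_Y(\x^\mu)h_\mu .\label{eq:resid}
\end{gather}
Thus $M_Y-M_X$ is positive semidefinite and has rank at most $|Z|$. By Cauchy--Schwarz,
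\begin{equation}\label{eq:h}
\|h_\mu\|^2\le\omega_\mu\|M_{X\setminus\mu}\|,\qquad \langle\ell,h_\mu\rangle^2\le\omega_\mu M_{X\setminus\mu}[\ell].
\end{equation}

\paragraph{Three concentration inequalities}
The first is Bennett's inequality in Hilbert space, in a form implied by \cite[Theorem 3.4]{Pin}. If the $V_i$ are independent and centred, $\|V_i\|\le B$ and $\sum\E\|V_i\|^2\le v$, then
\begin{equation}\label{eq:bennett}
\Pb\Big(\Big\|\sum V_i\Big\|\ge y\Big)\le2(1+yB/v)^{-y/(2B)} .
\end{equation}
Next, let $F$ be a symmetric function of a sample, let $X$ consist of $n$ i.i.d.\ points, and put $\Delta=F(X)-F(X\setminus1)$. The Burkholder--Rosenthal inequality~\cite{Bur} for the Doob martingale of $F$, together with Jensen's inequality, gives for $p\ge2$
\begin{equation}\label{eq:rosenthal}
\|F-\E F\|_p\le C_p\big(n^{1/2}\|\E_{\x^1}\Delta^2\|_{p/2}^{1/2}+n^{1/p}\|\Delta\|_p\big).
\end{equation}
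Finally, let $H_\mu\preceq B$ be independent centred symmetric matrices with $\sum\E H_\mu^2\preceq V$. For $y\ge\|V\|^{1/2}+B/3$, \cite[Theorem 7.7.1]{Tro} states that
\begin{equation}\label{eq:tropp}
\Pb\Big(\lambda_{\max}\Big(\sum H_\mu\Big)>y\Big)\le4\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+By/3}\Big).
\end{equation}
This extends to operators by taking increasing finite-dimensional compressions.

\section{Averages over the test point}

For a function $W$ on $\mathbb T^d$, let $\|W\|_{p,*}$ be the essential supremum of $\E_{\x}[\,|W|^p\mid x_J]^{1/p}$, maximised over all sets $J$ of at most $2w$ coordinates.

We use one orthogonality fact twice. Suppose that $U_{jj'}$ depends on two disjoint windows $j,j'$, of a common length at most $w$, and has mean zero in each of them. Then
\begin{equation}\label{eq:ortho}
\E_{\x}\Big(\sum U_{jj'}\Big)^2\le C\sum\E_{\x}U_{jj'}^2 .
\end{equation}
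Indeed, $U_{ll'}$ is orthogonal to $U_{jj'}$ unless each of $l,l'$ meets $j$ or $j'$, and this leaves at most $C$ pairs $(l,l')$.

\begin{lemma}\label{lem:local}
Let $W\ge0$.
\begin{itemize}
\item[(a)] Let $f=f_0+\sum_jg_j$, where $f_0$ is constant, the $g_j$ are centred and orthogonal, and $g_j$ depends on the window starting at $j$. Then $\E_{\x}f^2W\le C\sum_j\E_{\x}g_j^2W+C\|f\|^2\|W\|$.
\item[(b)] For every local $f$, $\E_{\x}f^2W\le C\|W\|_{2,*}\|f\|^2$ and $\E_{\x}[f^2W\mid\x_i]\le C\|W\|_{2,*}\E_{\x}[f^2\mid\x_i]$.
\item[(c)] $\|Q[z]\|_{p,*}\le C_p\|Q\|_\circ$ for every $p\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $f^2\le2f_0^2+2(\sum g_j)^2$. The products $g_jg_{j'}$ with intersecting windows sum to at most $C\sum g_j^2$. By \eqref{eq:ortho}, the sum of the other products has norm at most $C\|f\|^2$. Apply Cauchy--Schwarz to this sum.

(b) Assign each nonconstant Fourier mode of $f$ to one window containing its support, and apply (a). For the conditional version, note that $f$ remains local when $\x_i$ is frozen.

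(c) Take $\|Q\|_\circ=1$. The constant mode and the patches meeting $J$ contribute at most $C$ to $\|Q^{1/2}z\|$. Split the other patches into $2s$ classes of pairwise disjoint patches. Within a class the vectors $Q^{1/2}\ell_i(\x_i)$ are independent. By \eqref{eq:bennett}, the norm of their sum exceeds $y$ with probability at most $2(1+y/\sqrt m)^{-y\sqrt m/2}\le2(1+y)^{-y/2}$.
\end{proof}

\begin{lemma}\label{lem:negative}
For every set $X$ of at most $P$ points, $\|\omega_X\|_{8,*}\le C$.
\end{lemma}

\begin{proof}
Since $\omega_X\le1/\zeta$, by \eqref{eq:norm} we may assume $\delta\ge c$. Let $H$ be an integer with $L=H^s/N\ge2$. Let $\Pi$ be the projection on the nonconstant modes with $|k|_\infty<H$. Then $\Sigma\succeq cP^{-1}L^{-a}\Pi$. If $\Pi'$ is the projection on the span of the vectors $\Pi z_\mu$, it follows that
\begin{equation}\label{eq:dist}
\sigma_X^2\ge cP^{-1}L^{-a}\big(\|\Pi z\|^2-\|\Pi'z\|^2\big).
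\end{equation}

We claim that $\|\Pi z\|^2\ge LP/(2s)$ everywhere. For $K^{LC}$, $\|\Pi z\|^2=\tr\Pi\ge mH^s=LP$. For $K^{CN}$ we use the product Fej\'er kernel $F_H$. It is nonnegative, $F_H(0)=H^s$, and its Fourier coefficients lie in $[0,1]$ and vanish unless $|k|_\infty<H$. Hence
\[
\sum_{|k|_\infty<H}\Big(\sum_i\phi_k(\x_i)\Big)^2\ge\sum_{i,j}F_H(\x_i-\x_j)\ge mH^s .
\]
The term $k=0$ equals $m^2$, and each mode corresponds to at most $s$ wavevectors. So $\|\Pi z\|^2\ge(H^s-m)/s$. Since $H^s=LP\ge2m$, the claim follows.

The vectors $\Pi'\ell_i(\x_i)$ are centred and have squared norm at most $\tr\Pi/m\le CLP/m$. Their mean squared norms sum to $\tr\Pi'\le P$. Given $x_J$, the patches meeting $J$ contribute at most $C\sqrt{LP/m}$ to $\|\Pi'z\|$. Split the others into $2s$ classes as above, and apply \eqref{eq:bennett} with $y=c\sqrt{LP}$. This gives
\[
\Pb\big(\|\Pi'z\|^2>LP/(4s)\mid x_J\big)\le C(1+cL/\sqrt m)^{-c\sqrt m}\le CL^{-9a}.
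\]
The last step holds once $c\sqrt m\ge9a$, because $(1+x/n)^{-n}$ decreases in $n$. By \eqref{eq:dist}, $\Pb(\omega_X>CL^{a-1}\mid x_J)\le CL^{-9a}$. The allowed values of $L$ start below a constant and have bounded successive ratios, so the eighth moment is bounded.
\end{proof}

In particular $\sigma_X^2>0$ almost everywhere. Adding the points one at a time shows that $\mathbb K+\zeta$ is almost surely invertible, also when $\zeta=0$.

\begin{lemma}\label{lem:event}
Let $\x^1$ be uniform on $\Omega=\{\x:\x_i\in B\}$, where $B\subseteq\mathbb T^s$. Let it be independent of $X\setminus1$, which has an arbitrary law and at most $P$ points. If $f$ is a fixed local function and $\Pb(\mathcal F\mid\x^1)\le p_0$ almost surely, then
\[
\E\big[f(\x^1)^2\omega_1\one_{\mathcal F}\big]\le C\sqrt{p_0}\,\avg_\Omega f^2 .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\E[\omega_1\one_{\mathcal F}\mid\x^1]\le\sqrt{p_0}\,W(\x^1)$, where $W^2=\E\,\omega_{X\setminus1}^2$. Lemma~\ref{lem:negative} gives $\|W\|_{2,*}\le C$. Now use the conditional form of Lemma~\ref{lem:local}(b).
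\end{proof}

\section{A priori bounds}

From now on $X$ consists of i.i.d.\ uniform points, with $P/4\le|X|\le P$ unless stated otherwise. We call an event \emph{overwhelming} if its complement has probability at most $C_pP^{-p}$ for every $p$, even conditionally on any single sample point.

\begin{lemma}\label{lem:apriori}
(a) $\E M_X\preceq CD$. (b) There is $C_1$ such that the following event is overwhelming: for all integers $0\le v\le\log^5P$ and all $Y\subseteq X$ with $|X\setminus Y|\le v$,
\[
M_Y\preceq\big((v+2)\log P\big)^{C_1}D .
\]
\end{lemma}

\begin{proof}
(a) Let $\bar M_n$ be the mean of $M$ for $n$ points, and put $B_n=(P/n)(1+\|\bar M_n\|_\circ)$. Take independent samples $Y,Z$ of size $n\le P$. Given $\ell$ and $u$, the function $\varphi=\langle A_u\ell,z\rangle$ is local, and it satisfies $\|\varphi\|^2\le A_u[\ell]$ and $\E_{\x}\varphi z=A_u\ell$. Choosing $\varpi_\mu=\varphi(\x^\mu)/n$ in \eqref{eq:seq} gives
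\[
\E_ZM_{Y\cup Z}[\ell]\le M_Y[(1-A_u)\ell]+n^{-1}\E_{\x}\varphi^2\sigma_Y^2 .
\]
The first term is at most $D_u[\ell]$. By Lemma~\ref{lem:local}(b) and (c), applied to the weight $\zeta+\bar M_n[z]$, the mean of the second is at most $C(B_n/P)A_u[\ell]$. With $u=B_n/P$ and \eqref{eq:growth} we obtain
\[
\bar M_{2n}\preceq CD_{B_n/P}\preceq CB_nD,\qquad B_{2n}\le C(P/n)B_n^\theta .
\]
Iterate from $B_1\le P^C$ up to $n=2^j\in(P/16,P/8]$. This gives $\log B_n\le C\sum_{l\ge0}(l+1)\theta^l+C\theta^j\log P\le C$. Since $\bar M_n$ decreases with $n$, (a) follows.

(b) Fix $v$. Choose $v+1$ disjoint blocks of $n=\lfloor|X|/(v+2)\rfloor$ points, avoiding the point we condition on. Every admissible $Y$ contains a whole block, so it suffices to bound $M$ for one block. By \eqref{eq:growth} we have $\tr A_u\le n/\log^2P$ for the choice $Pu=C((v+2)\log^2P)^{1/(1-\theta)}$.

Put $y_\mu=A_u^{1/2}z_\mu$. Lemma~\ref{lem:local}(b) and (c) give $\E(y_\mu y_\mu^\top)^2\preceq C(\tr A_u)A_u$. Apply \eqref{eq:tropp} to $H_\mu=(A_u-y_\mu y_\mu^\top)/n$, with $B=1/n$ and $V=CA_u/\log^2P$. Outside probability $P^Ce^{-c\log^2P}$,
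\[
G:=1-A_u+n^{-1}\sum_\mu y_\mu y_\mu^\top\succeq\tfrac12 .
\]
The posterior covariance of the block for noise variance $nu$ is $D_u^{1/2}G^{-1}D_u^{1/2}$. As $nu\ge1\ge\zeta$, we get $M\preceq2D_u\preceq2Pu\,D$. A union bound over the blocks and over $v$ finishes the proof.
\end{proof}

Let $\Gamma_X$ be the least number with $M_X\preceq\Gamma_XD$, so that $\|M_X\|\le\Gamma_X/P$. We always have $\Gamma_X\le P^C$. Hence (b) implies $\|\Gamma_X\|_p\le C_p\mathsf L$ for every $p$.

A \emph{line average} of $\tau$ is an integral $\int_0^1\tau(i,y)\,dy_j$, with $i$ and the other coordinates of $y$ held fixed. If $i'\ne i$, then $\E_{\x}[\tau(i',\x_{i'})\mid\x_i]$ is a mixture of line averages. This is how we handle overlapping patches.

\begin{lemma}\label{lem:lines}
There is $C_2$ such that, if $P\ge m^2$, the following event is overwhelming: for all $Y\subseteq X$ with $|X\setminus Y|\le\log^5P$, both $M_Y[\ell_0]$ and all line averages of $\tau_Y$ are at most $C_2/m$. For every $P\ge m$, it is overwhelming that all line averages of $\tau_X$ are at most $m^{-1/2}$. Both statements are for $|X|\ge P/2$.
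\end{lemma}

\begin{proof}
If $P<m^2$, the second claim follows from $\tau_X\le\Gamma_X/m$ and Lemma~\ref{lem:apriori}(b). So let $P\ge m^2$, which gives $R\ge P^{1/(2s)}$. It is enough to prove the first claim, and the bound on $M_Y[\ell_0]$ is immediate from Lemma~\ref{lem:apriori}(b).

We first show that
\begin{equation}\label{eq:trace}
hh^\top\preceq\Gamma D\quad\Longrightarrow\quad\int_0^1\langle\ell_i(y),h\rangle^2dy_j\le\frac{C\Gamma}{mR}.
\end{equation}
Group the modes by the value of $|k_j|$. The groups are orthogonal in $y_j$. By \eqref{eq:norm}, the entries of $D$ in each group sum to at most $CR^{s-1}/P$. Cauchy--Schwarz in each group and $\|D^{-1/2}h\|^2\le\Gamma$ bound the integral by $C\Gamma R^{s-1}/(Nm)$, which is \eqref{eq:trace}.

Let $X'$ be $X$ without the point we condition on, and let $F$ be a fixed line average of $\tau_{X'}$. By Lemma~\ref{lem:apriori}(a), $\E F\le C/m$. Write $M$ and $\Gamma$ for the quantities with one more point removed. By \eqref{eq:rankone} and \eqref{eq:trace}, $|\Delta|\le C\Gamma/(mR)$. Lemmas~\ref{lem:local}(b) and~\ref{lem:negative} give
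\[
\E_{\x^1}|\Delta|\le C\int_0^1\|M\ell_i(y)\|^2dy_j\le \frac{C\Gamma^2}{mP}.
\]
Then \eqref{eq:rosenthal} yields $\|F-\E F\|_p\le C_p\mathsf L/(m\sqrt R)$ for all $p\ge2$. So $F\le C/m$ is overwhelming. Since $\Sigma[\ell_i(y)-\ell_i(y')]\le P^C|y-y'|^{\min(\alpha,1)}$, a union bound over a grid of $P^C$ lines extends this to all lines.

Finally, $M_Y\preceq M_{Y\cap X'}$. On the event of Lemma~\ref{lem:apriori}(b) for $X'$, the difference $M_{Y\cap X'}-M_{X'}$ is a sum of at most $\log^5P$ terms $hh^\top\preceq\mathsf LD$. By \eqref{eq:trace} it adds at most $\mathsf L/(mR)\le1/m$ to a line average.
\end{proof}

Let $\epsilon_n=\E\|r_X\|^2$ for $|X|=n$, so that $\epsilon_P=\epsilon(\lambda,P)$. Put $\mathcal E=\epsilon_{P-1}+\erep$.

\begin{lemma}\label{lem:step}
(a) $\epsilon_n$ is finite. If $\mathcal G$ is overwhelming, then $\E\|r_X\|^2\one_{\mathcal G^c}\le C_pP^{-p}\erep$ for every $p$. (b) $\epsilon_{P-2}\le C\mathcal E$, and $\E\|r_X-r_{X\setminus1}\|^2\le P^{-1/2}\mathcal E$ for $|X|=P$.
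\end{lemma}

\begin{proof}
Take $Y=\emptyset$ in \eqref{eq:resid} and use \eqref{eq:h}. This gives $\|r_X\|^2\le2\|f^*\|^2+P^C\sum_\mu f^*(\x^\mu)^2\omega_\mu$. Part (a) follows from Lemma~\ref{lem:event} with $B=\mathbb T^s$ and from \eqref{eq:growth}. For $|X|=n\in\{P-1,P\}$, we have $r_{X\setminus1}-r_X=r_{X\setminus1}(\x^1)h_1$. Therefore
\[
\E\|r_X-r_{X\setminus1}\|^2\le C\,\E\|M_{X\setminus1}\|\,\|r_{X\setminus1}\|^2\le P^{-1/2}(\epsilon_{n-1}+\erep).
\]
The first step uses \eqref{eq:h} and Lemmas~\ref{lem:local}(b) and~\ref{lem:negative}. The second uses Lemma~\ref{lem:apriori}(b) and part (a). The case $n=P-1$ and the triangle inequality give $\epsilon_{P-2}\le C\mathcal E$.
\end{proof}

\section{The error does not concentrate in holes of the sample}

\begin{lemma}\label{lem:holes}
There is $c_1>0$ such that, for $|X|=P-1$,
\[
\sum_{i\in\mathcal P}\int\E\Big[\langle\ell_i(y),r_X\rangle^2\,\one\{\tau_X(i,y)>m^{-c_1}\}\Big]dy\le C\mathcal E/m .
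\]
\end{lemma}

\begin{proof}
By \eqref{eq:bessel} and Lemma~\ref{lem:step}(a), we may restrict the expectation to any overwhelming event that does not depend on $(i,y)$. Let $\varepsilon=1/(4C_1+4a)$ and $c_1=\varepsilon/4$. If $\log P\le m^\varepsilon$, Lemma~\ref{lem:apriori}(b) gives $\tau_X\le m^{-1/2}$ everywhere and we are done. So assume $\log P>m^\varepsilon$. In particular $P\ge m^2$.

\emph{Step 1: levels.} Fix an integer $l_0>\alpha/2$ and set
\[
n=P-1,\qquad S=4(8l_0)^s,\qquad\vartheta=2C_1+a,\qquad v_j=S^j\lceil m^\varepsilon\rceil,\qquad \bar T_j=v_j^{\min(\vartheta,(j-1)/4)} .
\]
Let $j_*$ be the first index with $v_{j_*}\ge\log^4P$. Since $v_0\le2\log P$, we have $j_*\ge4\vartheta+1$ and $v_{j_*}\le\log^5P$.

Fix $(i,y)$. Let $Y_j$ be $X$ without the $v_j$ points whose $i$-th patches are nearest to $y$ in the sup norm. Let $B_j$ be the largest open cube centred at $y$ that contains no $i$-th patch of a point of $Y_j$. Put $\Omega_j=\{\x:\x_i\in B_j\}$. Given $Y_j$, the deleted points are i.i.d.\ uniform on $\Omega_j$. For a set of points $U$, put $T_j(U)=\tau_U(i,y)+\avg_{B_j}\tau_U(i,\cdot)$. We call level $j$ \emph{good} if
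\begin{itemize}
\item[(G1)] $\big|\,n|B_j|/v_j-1\big|\le v_j^{-1/4}$;
\item[(G2)] $T_j(Y_j)\le\bar T_j$;
\item[(G3)] $M_{Y_j}[\ell_0]$ and all line averages of $\tau_{Y_j}$ are at most $C_2/m$.
\end{itemize}
These conditions depend on $Y_j$ only.

It is overwhelming that, for all $(i,y)$, (G3) holds at all levels $j\le j_*$ and level $j_*$ is good. Indeed, (G3) is Lemma~\ref{lem:lines}, and (G2) at level $j_*$ follows from Lemma~\ref{lem:apriori}(b). For (G1) at level $j_*$, apply Chernoff's bound to the boxes with corners on a grid of mesh $P^{-2}$ and volume of order $v_{j_*}/n$. There are at most $P^C$ of them. Each count has relative deviation above $\frac14v_{j_*}^{-1/4}$ with probability at most $2e^{-c\log^2P}$.

If $\tau_X(i,y)>m^{-c_1}\ge\bar T_0$, then level $0$ is not good. So on the event above, one of the events
\[
\mathcal F_j=\{\text{level $j+1$ is good, and (G1) or (G2) fails at level $j$}\},\qquad 0\le j<j_*,
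\]
must occur. In Steps 2 and 3 we fix $j$ and write $v=v_j$, $Y=Y_{j+1}$, $\Omega=\Omega_{j+1}$ and $Z=X\setminus Y$. We condition on a value of $Y$ for which level $j+1$ is good.

\emph{Step 2: a good level is rarely followed by a bad one.} We claim that, for any point $\x^1$ of $Z$,
\begin{equation}\label{eq:rare}
\Pb(\mathcal F_j\mid Y,\x^1)\le Ce^{-c\sqrt v}.
\end{equation}
Write $z(\x)=\ell_i(\x_i)+z^{\rm near}+z^{\rm far}$. Here $z^{\rm near}$ collects $\ell_0$ and the other patches that meet patch $i$. The term $z^{\rm far}$ is centred and independent of $\x_i$. By (G3), and then (G2),
\begin{equation}\label{eq:near}
\E_{\x}\big[M_Y[z^{\rm near}]\mid\x_i\big]\le C/m,\qquad\E_{\x}M_Y[z^{\rm far}]\le C,\qquad\avg_\Omega\sigma_Y^2\le C(1+\bar T_{j+1}).
\end{equation}

Since $S\ge16$, the tolerance in (G1) at level $j+1$ is at most half of that at level $j$. Apply Chernoff's bound to the number of points of $Z$ whose $i$-th patch lies in the cube of volume $(1\pm v^{-1/4})v/n$ centred at $y$. It shows that (G1) fails at level $j$ with conditional probability at most $Ce^{-c\sqrt v}$.

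Now condition also on the $v+1$ nearest points, which determine $B_j$, and suppose that (G1) holds. At least $v$ points of $Z$ other than $\x^1$ remain. They belong to $Y_j$ and are i.i.d.\ uniform on $\Omega\setminus\Omega_j$. From them we form $g=\lfloor\sqrt v\rfloor$ disjoint groups of $g$ points each.

Let $\varrho$ be the half-side of $B_{j+1}$. The half-side of $B_j$ is at most $\varrho/(8l_0)$. Take $y'\in B_j$, and let $\eta$ be uniform on $[\varrho/(4l_0),\varrho/(2l_0)]^s$. For $1\le l\le l_0$, the point $y'+l\eta$ lies in the shell $B_{j+1}\setminus B_j$. Its density with respect to the uniform law on the shell is at most $C$. Hence there is a function $\varphi$ on the shell, with $|\varphi|\le C$, such that
\[
\ell_i(y')-\avg_{B_{j+1}\setminus B_j}(\varphi\,\ell_i)=\E_\eta\sum_{l=0}^{l_0}(-1)^l\binom{l_0}{l}\ell_i(y'+l\eta).
\]
By \eqref{eq:norm}, $2l_0>\alpha$ and (G1), the value of $\Sigma[\cdot]$ on the right-hand side is at most
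\[
\frac{CP}{Nm}\sum_{k\in\mathcal K}\Lambda_k\min(1,\varrho|k|)^{2l_0}\le\frac Cm(R\varrho)^\alpha\le\frac Cm v^{\alpha/s}.
\]
For a group $U$, use the weights $\varpi_\mu=\varphi(\x_i^\mu)/g$ in \eqref{eq:seq}, and split $\sum\varpi_\mu z_\mu$ into its mean and its fluctuation. The term $z^{\rm far}$ does not contribute to the mean. The shell has at least half the volume of $B_{j+1}$. So \eqref{eq:near} gives
\[
\E_U\,\tau_{Y\cup U}(i,y')\le\frac Cmv^{\alpha/s}+\frac Cg(1+\bar T_{j+1})\le\frac{\bar T_j}4 .
\]
Let us check the last inequality, which holds for $m\ge m_0$. The second term is at most $Cv^{-1/4}\bar T_j$, because $\bar T_j\ge v^{-1/4}$ and $\bar T_{j+1}\le Cv^{1/4}\bar T_j$. If $j\ge4\vartheta+1$, then $\bar T_j\ge v^a$ and the first term is at most $C\bar T_j/m$. Otherwise $v\le Cm^\varepsilon$, and the first term is at most $Cm^{\varepsilon a-1}\bar T_j$.

By Markov's inequality, each group satisfies $T_j(Y\cup U)\le\bar T_j$ with probability at least $1/2$. The groups are independent, and $T_j(Y_j)\le T_j(Y\cup U)$ for each of them. So (G2) fails with probability at most $2^{-g}$. This proves \eqref{eq:rare}.

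\emph{Step 3: comparing the residuals of $X$ and $Y$.} Put $\Psi(f)=\langle\ell_i(y),f\rangle^2+\avg_\Omega f^2$. The last expression in \eqref{eq:resid}, together with \eqref{eq:h}, gives
\[
\langle\ell_i(y),r_X\rangle^2\le2\langle\ell_i(y),r_Y\rangle^2+2|Z|\,\tau_Y(i,y)\sum_{\mu\in Z}r_Y(\x^\mu)^2\omega_\mu .
\]
Given $Y$, the function $r_Y$ is fixed and local. Lemma~\ref{lem:event} and \eqref{eq:rare} therefore yield
\begin{equation}\label{eq:down}
\E\big[\langle\ell_i(y),r_X\rangle^2\one_{\mathcal F_j}\mid Y\big]\le v^Ce^{-c\sqrt v}\,\Psi(r_Y).
\end{equation}
To return from $Y$ to $X$, we use the other expression for $r_Y-r_X$ in \eqref{eq:resid}. By Cauchy--Schwarz,
\[
\Psi(r_Y)\le2\Psi(r_X)+2\big(\tau_Y(i,y)+\avg_\Omega\sigma_Y^2\big)\Big(\sum_{\mu\in Z}\sigma_Y^2(\x^\mu)\Big)\sum_{\mu\in Z}\xi_\mu^2 .
\]
With conditional probability at least $1/2$, we have $\sum_{\mu\in Z}\sigma_Y^2(\x^\mu)\le2|Z|\avg_\Omega\sigma_Y^2\le v^C$. The left-hand side does not depend on $Z$. Integrating over this event gives
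\begin{equation}\label{eq:up}
\Psi(r_Y)\le v^C\,\E\Big[\Psi(r_X)+\sum_{\mu\in Z}\xi_\mu^2\ \Big|\ Y\Big].
\end{equation}

\emph{Step 4: summation.} Let $\tilde\Omega$ be the deterministic set of $\x$ whose $i$-th patch lies in the cube of volume $2v_{j+1}/n$ centred at $y$. When level $j+1$ is good, $\Omega\subseteq\tilde\Omega$ and $|\tilde\Omega|\le4|\Omega|$. By \eqref{eq:down} and \eqref{eq:up},
\[
\E\big[\langle\ell_i(y),r_X\rangle^2\one_{\mathcal F_j}\big]\le v_j^Ce^{-c\sqrt{v_j}}\,\E\Big[\langle\ell_i(y),r_X\rangle^2+\avg_{\tilde\Omega}r_X^2+\sum_{\mu:\,\x^\mu\in\tilde\Omega}\xi_\mu^2\Big].
\]
After integration over $y$, the last expectation is at most $2\epsilon_{P-1}+2v_{j+1}\E\xi_1^2$. By \eqref{eq:resid} and Lemmas~\ref{lem:local}(b), \ref{lem:negative} and~\ref{lem:step}(b), $\E\xi_1^2\le C\epsilon_{P-2}\le C\mathcal E$. Summing over $i$ and $j$ gives at most $Cm\mathcal E\sum_jv_j^Ce^{-c\sqrt{v_j}}$. This is at most $C\mathcal E/m$, because $v_j\ge S^jm^\varepsilon$.
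\end{proof}

\section{Concentration of two quadratic forms}

In this appendix $|X|=P-1$, and we drop the subscript $X$. Put
\[
q(\x)=M[Az(\x),z(\x)],\qquad e=|\sigma^2-1|+|q-\gamma|,\qquad\Phi=\E_{\x}e .
\]

\begin{lemma}\label{lem:forms}
$\E\Phi\le Cm^{-1/3}$, and the event $\Phi\le m^{-1/4}$ is overwhelming.
\end{lemma}

\begin{proof}
\emph{Fluctuations.} Let $G\in\{1,A\}$. Let $M_1,M_2\succeq M$ be the posterior covariances of two disjoint halves of $X$. They are independent, so Lemma~\ref{lem:apriori}(a) gives
\[
\E\,M[G\ell_i(y),\ell_j(y')]^2\le\E M_1[G\ell_i(y)]\;\E M_2[\ell_j(y')]\le\frac C{m^2},\qquad\E\tr M^2\le\tr(\E M_1\,\E M_2)\le\frac CP .
\]
Expand $M[Gz,z]$ over pairs of patches. There are at most $Cm$ terms with intersecting patches. Given $X$, each is independent of all but $C$ of the others, so their sum has mean conditional variance at most $C/m$. By \eqref{eq:ortho} and \eqref{eq:bessel}, the sum of the terms with disjoint patches has conditional second moment at most $C\tr M^2$. By \eqref{eq:bessel}, the same holds for the terms containing $\ell_0$.

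The conditional mean is $\tr GM$. By \eqref{eq:rankone} and \eqref{eq:h}, its increment is at most $\Gamma_{X\setminus1}/P$. So \eqref{eq:rosenthal} bounds its variance by $\mathsf L/P$. Altogether,
\begin{equation}\label{eq:fluct}
\E\,\E_{\x}\big(M[Gz,z]-\E\tr GM\big)^2\le Cm^{-2/3}.
\end{equation}

\emph{Means.} Define $u$ by $Pu=\zeta+\E\tr M=\E\,\E_{\x}\sigma^2$. Lemmas~\ref{lem:negative} and~\ref{lem:apriori}(a) give $Pu\asymp1$. Let $M_+$ be the posterior covariance with one more point. Multiply the second identity in \eqref{eq:rankone} for $M_+$ by $uG(\Sigma+u)^{-1}$, and take the trace and the expectation:
\[
\tr GD_u-\E\tr G(1-A_u)M_+=\E\,\E_{\x}\big[Pu\,\omega\,M[GA_uz,z]\big].
\]
Replacing $M_+$ by $M$ costs at most $\mathsf L/P$. Replacing $Pu\,\omega$ by $1$ costs at most
\[
\E\,\E_{\x}\Big[|\sigma^2-Pu|\,\big(\omega\,M[GA_uz]\big)^{1/2}\Big]\le Cm^{-1/3}.
\]
Here we used \eqref{eq:fluct} and $\E_{\x}\,\omega M[GA_uz]\le C\tr M$. The latter follows from Lemmas~\ref{lem:local}(b) and~\ref{lem:negative}, since $M[GA_uz]$ is a sum of squares of local functions. We conclude that
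\begin{equation}\label{eq:means}
\E\tr GM=\tr GD_u+O(m^{-1/3}).
\end{equation}
For $G=1$ this says that $(\zeta+\tr D_u)/(Pu)=1+O(m^{-1/3})$. As a function of $u$, this ratio equals $1$ at $u=1/P$. Its derivative in $\log u$ is $-[\zeta/u+\tr A_u(1-A_u)]/P$, which by \eqref{eq:stable} is at most $-c$ on the range $Pu\asymp1$. Thus $Pu=1+O(m^{-1/3})$. For $G=A$, \eqref{eq:means} then gives $\E\tr AM=\tr AD+O(m^{-1/3})$, and $\tr AD=\gamma$. With \eqref{eq:fluct}, this proves the bound on $\E\Phi$.

\emph{Tails.} By \eqref{eq:rankone} and \eqref{eq:h}, $|\Phi_X-\Phi_{X\setminus1}|\le2\omega_1^{-1}\|h_1\|^2\le2\Gamma_{X\setminus1}/P$, and likewise for smaller samples. By \eqref{eq:rosenthal}, $\|\Phi_{X\setminus1}-\E\Phi_X\|_p\le C_p\mathsf L/\sqrt P$. Both $\Phi_{X\setminus1}$ and $\Gamma_{X\setminus1}$ are independent of $\x^1$. The second claim now follows from Markov's inequality and $m^{-1/4}\ge P^{-1/4}$.
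\end{proof}

\begin{lemma}\label{lem:weighted}
Let $W=(\omega-1)^2+|\omega^2q-\gamma|$. Then $\E\,\E_{\x}[r^2W]\le Cm^{-c}\mathcal E$.
\end{lemma}

\begin{proof}
Put $U=M^{1/2}z$ and $V=M^{1/2}(1-A)z$. Then $q=\|U\|^2-\langle U,V\rangle$ and $\|V\|^2\le D[z]$. It follows that $W\le C(1+\omega^2+D[z]^2)$. By Lemmas~\ref{lem:local}(c) and~\ref{lem:negative}, $\|W\|_{4,*}\le C$ for every $X$. Considering the cases $e\le1/2$ and $e>1/2$, we also have $W\le C(1+W)\min(1,e)$. So for $|J|\le2w$, Cauchy--Schwarz gives
\begin{equation}\label{eq:We}
\E_{\x}[W^2\mid x_J]\le C\,\E_{\x}[e\mid x_J]^{1/2}.
\end{equation}

Let $\x'$ be $\x$ with the coordinates in $J$ drawn again. It is uniform and independent of $x_J$. We mark quantities at $\x'$ with a prime. Let $\Theta^2=\|U-U'\|^2+\|V-V'\|^2$. Then
\[
|e-e'|\le C\Theta\big(\Theta+\|U'\|+\|V'\|\big),\qquad \Theta^2\le\frac Cm+C\sum_{i\text{ meeting }J}\big(\tau(i,\x_i)+\tau(i,\x'_i)\big).
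\]
Let $\psi$ be the mean of $\Theta^2$ given $X$ and $x_J$. The mean of $\|U'\|^2+\|V'\|^2$ is at most $2+\Phi$. Hence
\begin{equation}\label{eq:couple}
\E_{\x}[e\mid x_J]\le C\big(\Phi+\psi+\sqrt\psi\big).
\end{equation}

Write $r=r_\parallel+f_\perp$, where $f_\perp$ is the projection of $f^*$ on the null space of $\Sigma$. The function $f_\perp$ is local and deterministic. Lemma~\ref{lem:apriori}(a) gives $\E\psi\le C/m$ for every $x_J$. So \eqref{eq:We}, \eqref{eq:couple} and Lemma~\ref{lem:forms} give $\|\E W\|_{2,*}\le Cm^{-c}$. By Lemma~\ref{lem:local}(b), $f_\perp$ contributes at most $Cm^{-c}\|f_\perp\|^2\le Cm^{-c}\mathcal E$.

For $r_\parallel$, Lemma~\ref{lem:local}(a) gives
\[
\E_{\x}r_\parallel^2W\le C\sum_i\int\langle\ell_i(y),r\rangle^2\,\E_{\x}[W\mid\x_i=y]\,dy+C\|r\|^2\|W\| .
\]
The factors involving $W$ are always at most $C$. By Lemmas~\ref{lem:lines}, \ref{lem:forms} and~\ref{lem:step}(a), we may therefore assume that $\Phi\le m^{-1/4}$ and that all line averages are at most $m^{-1/2}$. By Lemma~\ref{lem:holes} we may also discard the $y$ with $\tau(i,y)>m^{-c_1}$. For the remaining $y$, take $J$ to be patch $i$. Then $\psi\le C(m^{-c_1}+m^{-1/2})$, and \eqref{eq:We} and \eqref{eq:couple} give $\E_{\x}[W\mid\x_i=y]\le Cm^{-c}$. Also $\|W\|\le C\Phi^{1/4}$, by \eqref{eq:We} with $J=\emptyset$. The claim follows from \eqref{eq:bessel}.
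\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Invertibility was shown after Lemma~\ref{lem:negative}. Let $|X|=P$ and $r=r_X$. Let $r'$, $M$, $\omega$ and $q$ refer to $X\setminus1$. By Lemmas~\ref{lem:step}(b) and~\ref{lem:weighted},
\begin{equation}\label{eq:small}
\E\|r-r'\|^2+\E\|(\omega-1)r'\|^2+\E\,\E_{\x}\big[|\omega^2q-\gamma|\,r'^2\big]\le Cm^{-c}\mathcal E .
\end{equation}
Put $\bar r=(1-A)f^*$, so that $\|\bar r\|^2=(1-\gamma)\erep$. The predictor is $f^*-r=\Sigma\sum_\mu\xi_\mu z_\mu$, and $(1-A)\Sigma=A/P$. Hence
\begin{equation}\label{eq:master}
\bar r-(1-A)r=\frac1P\sum_\mu\xi_\mu Az_\mu .
\end{equation}
Take the expectation, using exchangeability and $\xi_1=\omega(\x^1)r'(\x^1)$. This gives $\bar r-\E r=A\,\E[\omega r'-r]$. By \eqref{eq:small},
\begin{equation}\label{eq:first}
\|\bar r-\E r\|^2\le Cm^{-c}\mathcal E .
\end{equation}
Next take the scalar product of \eqref{eq:master} with $r$, and then the expectation. By exchangeability the right-hand side becomes $\E\,\xi_1\langle Az_1,r\rangle$. Inserting $r=r'-\xi_1Mz_1$ from \eqref{eq:resid}, we find
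\[
\langle\bar r,\E r\rangle-\epsilon_P+\E\langle r,Ar\rangle=\E\langle\omega r',Ar'\rangle-\E\,\E_{\x}[\omega^2q\,r'^2].
\]
By \eqref{eq:small}, the right-hand side equals $\E\langle r,Ar\rangle-\gamma\epsilon_P+O(m^{-c}\mathcal E)$. By \eqref{eq:first}, $\langle\bar r,\E r\rangle=\|\bar r\|^2+O(m^{-c}\mathcal E)$. Therefore
\[
(1-\gamma)\,|\epsilon_P-\erep|\le Cm^{-c}\mathcal E .
\]
We have $1-\gamma\ge c$ by \eqref{eq:stable}. Lemma~\ref{lem:step} shows that $\mathcal E$ is finite and that $\mathcal E\le C(\epsilon_P+\erep)$. For $m\ge m_0$, the term in $\epsilon_P$ can be absorbed into the left-hand side, which proves the theorem.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

We return to the original normalisation. The target is almost surely $t$-local. So Theorem~\ref{th:main}, with $w=\max(s,t)$, applies to each realisation, and it remains to evaluate $\E\,\erep$.

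\begin{proof}[Proof of Corollary~\ref{cor:ridge} and of Corollary~\ref{cor:ridgeless} $i)$]
Under compatibility, each teacher eigenfunction with wavevector $k\in\mathbb Z^t\setminus\{0\}$ is also an eigenfunction of $\Sigma$. By isotropy its student eigenvalue is $\lambda_{|k|}/m$ without overlaps. With overlaps it is $(s-l+1)\lambda_{|k|}/m$, where $l$ is the position of the last nonzero entry of $k$. The total teacher variance attached to $k$ is of order $V_T|k|^{-t-\alpha_t}$. By \eqref{eq:stable}, $m\kappa\asymp\chi$ and $1-\gamma\asymp1$. The constant mode contributes $O(\chi^2/m^2)=O(V_T\chi^2)$. Hence
\[
\E\,\erep\asymp V_T\sum_{n\ge1}n^{-1-\alpha_t}\min\big(1,\chi\,n^{s+\alpha_s}\big)^2 .
\]
Splitting the sum at $n=\chi^{-1/(s+\alpha_s)}$ gives Corollary~\ref{cor:ridge}. For $\lambda=0$ we have $\chi=N^{-a}$, and $ab=\alpha_t/s$. This gives part $i)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridgeless} $ii)$ and $iii)$]
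Fix $d$, and write $\sim$ when a ratio tends to $1$. Wavevectors with a vanishing entry have density zero. So for a regular spectrum, the number of student eigenvalues above $u$ is $\sim c_Su^{-1/a}$ as $u\to0$, for some $c_S>0$. The $P$-th eigenvalue is then $u_P\sim(c_S/P)^a$. Integrating against the counting function gives
\[
\tr A^p\sim c_S\kappa^{-1/a}\int_0^\infty\frac{dv}{(1+v^a)^p},\qquad p=1,2 .
\]
The integral equals $I=(\pi/a)/\sin(\pi/a)$ for $p=1$, and $(1-1/a)I$ for $p=2$. Since $\tr A=P$, we get $\kappa\sim I^au_P$ and $1-\gamma\to1/a$. Part $iii)$ follows, because $\E\|(1-A)f^*\|^2\to\E\|f_\perp\|^2$ by dominated convergence.

In the compatible case, the previous proof shows that the target variance on student eigenvalues below $u$ is $\sim c_Tu^b$, for some $c_T>0$. Thus $\mathcal B(P)\sim c_Tu_P^b$. For $b<2$,
\[
\E\|(1-A)f^*\|^2\sim c_T\kappa^b\int_0^\infty\frac{b\,v^{b-1}}{(1+v)^2}\,dv=c_T\kappa^b\,\Gamma(1+b)\,\Gamma(2-b).
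\]
Hence $\E\,\erep/\mathcal B(P)\to a\,I^{ab}\,\Gamma(1+b)\,\Gamma(2-b)=\Upsilon$.
\end{proof}

\end{document}
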